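# The Largest Error-Tolerant Capacity of Formal Neurons: Wide Layers and On-Line Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh and Psaltis used counting to bound the number of decisions that a formal neuron with $n$ weights can make when a fraction $\epsilon$ of them may be wrong. We ask how much of the gain permitted by counting is realized by the most favorable distribution of inputs in general position. Decisions are independent fair signs, and capacity is the number of points divided by $n$, as $n\to\infty$.**

**Consider a layer of $L$ neurons with common inputs, where a point is in error if any output is wrong and the erroneous points may be chosen freely. For fixed $0<\epsilon<1$ and $L\to\infty$, we show that the largest capacity is**
$$\frac{2}{1-\epsilon}\left[1+(1+o(1))\sqrt{\frac{2H(\epsilon)\ln 2}{(1-\epsilon)L}}\;\right],$$
**where $H$ is the binary entropy. The union bound over error sets is thus attained, including the constant in the second term.**

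**For one neuron that must accept or concede each decision on arrival, counting bounds the capacity by the root $\bar c>2$ of $H(1/\bar c)=1-2\epsilon$. For every $0<\epsilon<1/2$, suitably chosen and ordered inputs attain at least half of the excess $\bar c-2$. The largest on-line capacity is $2+\Theta(\sqrt\epsilon)$ as $\epsilon\to0$ and is asymptotic to $\bar c$ as $\epsilon\to1/2$. Our inputs have components of widely different magnitudes. For one neuron with a free choice of errors, a factor $\sqrt{\ln(1/\epsilon)}$ in the excess remains open.**

***Index Terms*—Capacity, coalescing random walks, error tolerance, formal neurons, on-line algorithms.**

## I. Introduction

A formal neuron with $n$ weights can make about $2n$ random decisions without error on any inputs in general position [2], [3]. Venkatesh and Psaltis [1] asked what is gained by tolerating errors in a fraction $\epsilon$ of the decisions. When the points to be given up are chosen at random, the capacity per weight is $2/(1-2\epsilon)$. When they are chosen by exhaustive search, it lies between this value and the root $c>2$ of
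$$H(1/c)+H(\epsilon)=1. \tag{1}$$
For small $\epsilon$, the two bounds exceed 2 by amounts of order $\epsilon$ and $\sqrt{\epsilon\ln(1/\epsilon)}$. Their paper closes by asking what happens in networks.

The upper bound adds probabilities over all possible sets of errors, and this looks wasteful. Two small error sets leave mostly the same points to be classified, so success with one ought to say a great deal about success with the other. We exhibit inputs for which, in a wide layer, the waste is asymptotically negligible. Suitably ordered, the same inputs let a single neuron gain order $\sqrt\epsilon$ without seeing future decisions. Specifically, we prove the following.

- Let $L$ neurons share their inputs, and count a point as an error if any output is wrong. For fixed $\epsilon$, with $n\to\infty$ first and then $L\to\infty$, the best inputs attain the union bound over error sets up to $o(L^{-1/2})$ (Theorem 3.5). The term of order $L^{-1/2}$ is the gain from searching. For small $\epsilon$, other inputs in general position lose most of it (Proposition 3.6).
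- Let one neuron choose its errors on-line. For the worst inputs, its capacity is exactly the lower bound $2/(1-2\epsilon)$ of [1] (Theorem 3.7). For the best inputs in the best order, the excess over 2 is within a factor of two of the counting bound at every $0<\epsilon<1/2$. This factor tends to one as $\epsilon\to1/2$ (Theorem 3.10).

For Gaussian inputs, capacity with errors was studied by Gardner and Derrida [4] and bounded rigorously by Stojnic [5]. A variational formula for the free energy of that model appears in [6]. Those works fix the input distribution, whereas we optimize over it. We know of no earlier sharp estimate for either of our optimal capacities.

Several ingredients are borrowed. Our inputs are modeled on the oriented matroids of Lawrence and Weinberg [7], and the walk that supplies the weights is a form of the "travel" of Ramírez Alfonsín [8]. The barrier in Theorem 3.8 is a dual path of a system of coalescing walks; reflection off such paths is studied in [9]. Vető and Virág [10] study the off-line cost of steering a coalescing walk by jumps. The on-line upper bound and the bisection in Lemma 3.9 adapt standard mistake-bound arguments [11] (cf. also [12]).

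Section II defines the protocols, and Section III contains the theorems and proofs. Standard probability estimates are collected in the Appendix.

We write $H$ for the binary entropy in bits and put $h=H\ln2$. By $B(m,p)$ we denote a binomial random variable. An event holds *with high probability* if its probability tends to one as $n\to\infty$ with the other parameters fixed.

## II. Error Protocols

A neuron with weights $w\in\mathbb R^n$ *makes* the decision $d\in\{-1,1\}$ at the point $u\in\mathbb R^n$ if $d\,w\cdot u>0$. Points are in *general position* if any $n$ or fewer of them are linearly independent. An *ensemble* assigns to each $n$ and $m$ a distribution of ordered lists $u^1,\dots,u^m$ in general position.

Throughout, decisions are independent fair signs, independent of the points. For one neuron, replacing $u^t$ by $d^tu^t$ gives the reflection-invariant setting of [1].

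In a layer of $L$ neurons, the point $u^t$ carries decisions $d^t_1,\dots,d^t_L$, one for each neuron. The exhaustive protocol concerns the following event.

> Event $\mathcal G^L_\epsilon(n,m)$: After at most $\epsilon m$ points are discarded, each neuron has weights that make all its remaining decisions.

An *on-line rule* for one neuron knows all the points and may use private coins. It receives the decisions in the order of the list, and it must irrevocably accept or concede each one before seeing the next.

> Event $\mathcal H_\epsilon(n,m)$: The rule concedes at most $\epsilon m$ decisions, and some weight vector makes all the accepted ones.

*Definition 2.1:* An ensemble *attains the load* $c$ for one of these events if the event holds with high probability when $m=\lfloor cn\rfloor$. In the on-line case, any rule may be used. The *optimal capacities* $C_L(\epsilon)$ and $C_{\rm on}(\epsilon)$ are the suprema, over all ensembles, of the loads attained for $\mathcal G^L_\epsilon$ and $\mathcal H_\epsilon$, respectively.

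Clearly $C_{\rm on}(\epsilon)\le C_1(\epsilon)$.

We will compare our inputs with the *moment curve* $u^t=(1,t,\dots,t^{n-1})$. On these points a neuron computes the sign of a polynomial. It can therefore make a set of decisions exactly when they change sign at most $n-1$ times in the order of $t$.

## III. Optimal Capacities

### A. Staircase Inputs

The general upper bounds rest on Schläfli's count [2], [3].

*Lemma 3.1:* A neuron realizes exactly $2\sum_{j<n}\binom{m-1}{j}$ dichotomies of $m$ points in general position. Hence it can make $m$ random decisions with probability
$$P\{B(m-1,\tfrac12)\le n-1\}\le P\{B(m,\tfrac12)\le n\}.$$

The main lower bounds use the *staircase ensemble*
$$u^t_r=a_{rt}\,16^{rt},\qquad 1\le r\le n,\quad 1\le t\le m,$$
where the $a_{rt}$ are independent fair signs. Its distribution is invariant under reflection of each individual component. We call $r$ the *row*.

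*Lemma 3.2:* These points are in general position. Let $S\subseteq\{1,\dots,m\}$, and let $r(t)\in\{1,\dots,n\}$ be nondecreasing on $S$. Suppose there are signs $s_r$ such that
$$s_{r(t)}\,a_{r(t),t}\,d^t=1,\qquad t\in S. \tag{2}$$
Then one neuron makes all the decisions in $S$.

*Proof:* A square minor of $(u^t_r)$ is a sum of signed powers of 16. The permutation that pairs increasing rows with decreasing $t$ gives the unique smallest exponent. Every other term is divisible by the next power of 16, so the minor is nonzero.

Let $r_1<\dots<r_k$ be the values of $r(t)$, and let $t_i$ be the first point at which $r_i$ is taken. Put $q_1=0$ and
$$q_i=q_{i-1}+(r_i-r_{i-1})(t_i-\tfrac12).$$
Set $w_{r_i}=s_{r_i}16^{-q_i}$, and set all other weights to zero. In $w\cdot u^t$, the modulus of term $i$ divided by that of term $i-1$ is
$$16^{(r_i-r_{i-1})(t-t_i+1/2)}.$$
This ratio is at least 4 if $t\ge t_i$ and at most $1/4$ otherwise. For $t\in S$, the term in row $r(t)$ is therefore the largest. The other moduli sum to at most $2\sum_{j\ge1}4^{-j}=2/3$ times its modulus. By (2), it has the required sign. ■

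A walk supplies such rows and signs. Put $b_{rt}=a_{rt}d^t$; these are again independent fair signs. The state of the walk is a pair $(r,s)$ consisting of a row and a sign. The walk *processes* the point $t$ by the rule
$$(r,s)\longmapsto\begin{cases}(r,s)&\text{if }s\,b_{rt}=1,\\ (r+1,\;b_{r+1,t})&\text{if }s\,b_{rt}=-1.\end{cases}$$
The new state always satisfies $s\,b_{rt}=1$, and each row receives only one sign. Thus a walk that processes the points of $S$ in increasing order, and stays in rows $1,\dots,n$, yields (2). When convenient, we extend $b$ to all integer rows by further independent fair signs.

### B. Wide Layers

We first show that walks that process slightly different sets of points climb by nearly uncorrelated amounts.

Fix integers $1\le K<W$ and $D\ge1$. A *block* consists of $D$ consecutive *windows* of $W$ points each. A *selection* $S=(S_1,\dots,S_D)$ picks $K$ points from each window. There are $J^D$ selections, where $J=\binom WK$. Let $\Delta(S,S')$ be the number of $i$ with $S_i\ne S_i'$.

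Start the walk at $(0,1)$ and process the selected points. At a selected point, let $\sigma_t=s\,b_{rt}$, where $(r,s)$ is the state before processing. At other points, let $\sigma_t=0$. Put $Z(S)=\sum_t\sigma_t$. Then $EZ(S)=0$, and the walk climbs $(DK-Z(S))/2$ rows.

*Lemma 3.3:* For any two selections processed in the same array $b$,
$$E\,[Z(S)-Z(S')]^2\ \ge\ 2K\Delta(S,S')-16K^{5/2}\sqrt D.$$

*Proof:* Reveal the array in increasing order of $t$. The variables $\sigma_t-\sigma'_t$ are martingale differences. Let $G_i$ be their sum over the first $i$ windows. Both walks have then processed $iK$ points, so their rows differ by $|G_i|/2$. Also $|G_i-G_{i-1}|\le2K$.

Let $V_i$ be the conditional variance of $G_i-G_{i-1}$ given the earlier windows. It is the sum over window $i$ of the conditional means of $(\sigma_t-\sigma_t')^2$. We use three facts.

(a) Always $V_i\le4K$.

(b) If $S_i\ne S_i'$, then $V_i\ge2$, since at least two points belong to exactly one selection.

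(c) If $|G_{i-1}|\ge2K$, then $V_i=2K$.

To see (c), note that the lower walk climbs at most $K-1$ rows of this window before any point that it processes. At each common point the walks therefore read different rows, and the cross terms have mean zero.

Let $\Sigma$ be the sum of $P\{|G_{i-1}|<2K\}$ over those $i$ with $S_i\ne S_i'$. Define the convex function
$$\phi(x)=\begin{cases}x^2,&|x|\le4K,\\ 8K|x|-16K^2,&|x|>4K.\end{cases}$$
Then $\phi(G_i)$ is a submartingale. If $|G_{i-1}|<2K$, then $|G_i|<4K$, and the conditional mean increment of $\phi(G_i)$ equals $V_i$. By (b) and (a),
$$2\Sigma\le E\phi(G_D)\le8K\,E|G_D|\le8K\sqrt{4KD}.$$
Finally, (c) gives $EG_D^2=\sum_iEV_i\ge2K(\Delta(S,S')-\Sigma)$. ■

Let $Z^1,\dots,Z^L$ be independent copies of the process $Z$, and put
$$\Gamma_L=E\max_S\sum_{\ell=1}^LZ^\ell(S).$$
Let $\beta_J$ be the expected maximum of $J$ independent standard Gaussian variables.

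*Lemma 3.4:* For fixed $K$, $W$, and $D$,
$$\lim_{L\to\infty}\frac{\Gamma_L}{\sqrt L}\ \ge\ D\sqrt K\,\beta_J-4K^{5/4}D^{3/4}\sqrt{\ln J}.$$

*Proof:* By the central limit theorem in dimension $J^D$, the process $L^{-1/2}\sum_\ell Z^\ell$ converges in distribution to a centered Gaussian process $\zeta$ with the covariance of $Z$. The maxima have uniformly bounded second moments, so $\Gamma_L/\sqrt L\to E\max_S\zeta(S)$.

Put $A=8K^{5/2}\sqrt D$. Take standard Gaussian variables $\omega_S$ and $\xi_{i,S_i}$, independent of each other and of $\zeta$. Compare the processes
$$\zeta(S)+\sqrt A\,\omega_S\qquad\text{and}\qquad\sqrt K\sum_{i=1}^D\xi_{i,S_i}.$$
The increments of the second have variance $2K\Delta(S,S')$. By Lemma 3.3, those of the first have at least this variance. The second process is maximized window by window, so its expected maximum is $D\sqrt K\beta_J$. Lemma A.2 now gives
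$$E\max_S\zeta(S)+\sqrt{2AD\ln J}\ \ge\ D\sqrt K\beta_J.\qquad■$$

*Theorem 3.5:* Fix $\epsilon,\eta\in(0,1)$, and put
$$\gamma_L=\sqrt{\frac{2h(\epsilon)}{(1-\epsilon)L}}.$$
For all sufficiently large $L$,
$$\frac{2}{(1-\epsilon)\,[1-(1-\eta)\gamma_L]}\ \le\ C_L(\epsilon)\ \le\ \frac{2}{(1-\epsilon)(1-\gamma_L)}. \tag{3}$$
The staircase ensemble attains every load below the left side. At every load above the right side, $P\{\mathcal G^L_\epsilon\}\to0$ for every ensemble.

*Proof:* Take $L$ large enough that $\gamma_L<1$, and let $c$ exceed the right side of (3). Put $k=\lfloor\epsilon m\rfloor$ and $M=m-k$. We may assume that exactly $k$ points are discarded. Given the points, the decisions of different neurons are independent. Lemmas 3.1 and A.1 therefore give
$$P\{\mathcal G^L_\epsilon\}\le\binom mk P\{B(M,\tfrac12)\le n\}^L\le\exp\Big[m\,h(k/m)-2LM\big(\tfrac12-\tfrac nM\big)^2\Big].$$
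The limit of $\frac12-\frac nM$ exceeds $\gamma_L/2$, and $L(1-\epsilon)\gamma_L^2/2=h(\epsilon)$. The probability thus tends to zero.

We turn to the lower bound. Put $\theta=(1-\epsilon)W$, and let $K$ be either $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$. As $W\to\infty$, Stirling's formula and Lemma A.2 give
$$\sqrt K\,\beta_J/W\longrightarrow\sqrt{2(1-\epsilon)h(\epsilon)}.$$
Choose $W$ large and then $D$ large. By Lemma 3.4, for both values of $K$ and all sufficiently large $L$,
$$\Gamma_L/L\ \ge\ (1-\eta)(1-\epsilon)\gamma_L\,DW. \tag{4}$$
Fix these parameters.

For the moment, give the neurons independent arrays $b^1,\dots,b^L$ of fair signs. Cut the points into blocks, and use $K=\lceil j\theta\rceil-\lceil(j-1)\theta\rceil$ in block $j$. In each block, choose the selection that minimizes the total climb of the $L$ walks from their current states, breaking ties by a fixed order. All $L$ walks process this selection. They also process the fewer than $DW$ points left after the last block. At most $\epsilon m$ points are discarded.

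A walk entering a block in state $(r,s)$ climbs like a walk started at $(0,1)$ in the array $(s\,b^\ell_{r+r',t})_{r',t}$. This array consists of fair signs independent of the past. Consequently, the vectors of climbs in different blocks are independent. By symmetry among the neurons, each walk has mean climb $(DK-\Gamma_L/L)/2$ in a block.

Let $\mu(t)$ be the common mean climb through point $t$. By (4),
$$\mu(m)\le\tfrac12(1-\epsilon)\,[1-(1-\eta)\gamma_L]\,m+O(1). \tag{5}$$
Put $Q=\lceil m^{2/3}\rceil$, and start walk $\ell$ in row $3\ell Q$. A walk climbs at most $DW$ rows in a block. Lemma A.1 and a union bound over $t$ and $\ell$ show that, with high probability, each walk $\ell$ stays in its strip
$$\{(r,t):\ |r-3\ell Q-\mu(t)|\le Q\}.$$
These strips are deterministic and disjoint.

It remains to pass to common inputs. Take the decisions independently of the arrays. Define $a_{rt}=b^\ell_{rt}d^t_\ell$ on strip $\ell$, and use fresh fair signs elsewhere. The $a_{rt}$ are then independent fair signs, independent of the decisions, so they define the staircase ensemble.

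If $c$ is below the left side of (3), then (5) places all the strips in rows $1,\dots,n$ for large $n$. Every walk that stays in its strip satisfies (2) for its own neuron. Lemma 3.2 supplies the weights. ■

Both the choice of inputs and the width of the layer matter in this theorem.

*Proposition 3.6:*

(a) Put $\gamma'=\gamma_L\sqrt{8\epsilon/(1-\epsilon)}$. If $\gamma'<1$, the moment curve attains no load above $2/[(1-\epsilon)(1-\gamma')]$ for $\mathcal G^L_\epsilon$.

(b) Whenever the denominator is positive,
$$C_1(\epsilon)\le\frac{2}{1-\sqrt\epsilon-\sqrt{\epsilon\ln(1/\epsilon)}}.$$

*Remarks:* In (a), $\gamma'<\gamma_L$ when $\epsilon<1/9$, and $\gamma'/\gamma_L\to0$ as $\epsilon\to0$. In (b), the excess over 2 is asymptotic to $2\sqrt{\epsilon\ln(1/\epsilon)}$, whereas (1) gives $\sqrt{8\epsilon\ln(1/\epsilon)}$. For one neuron and small $\epsilon$, then, (1) is not attained.

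*Proof:* (a) The sign changes between consecutive decisions are independent fair bits, and each neuron has $m/2+o(m)$ changes with high probability. Discarding a fixed set of $k=\lfloor\epsilon m\rfloor$ points removes a total of $Lk/2$ changes on average. The number removed depends on at most $2kL$ of the bits, and each affects it by at most 2.

By Lemma A.1, the probability that some set of $k$ points removes more than $L(k/2+ym)$ changes is at most
$$\binom mk\exp\big(-Ly^2m^2/4k\big).$$
This tends to zero if $y>2\sqrt{\epsilon h(\epsilon)/L}=(1-\epsilon)\gamma'/2$. Outside these exceptional events, success requires $n\ge(m-k)/2-ym-o(m)$, which proves the claim.

(b) Delete each point independently with probability $\rho=\sqrt\epsilon$. If $\mathcal G^1_\epsilon$ holds, all the errors of a successful weight vector are deleted with probability at least $\rho^{\epsilon m}$. For $n/m\le(1-\rho)/2$, Lemmas 3.1 and A.1 give
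$$\rho^{\epsilon m}P\{\mathcal G^1_\epsilon\}\le P\{B(m,\tfrac{1-\rho}2)\le n\}\le\exp\Big[-2m\big(\tfrac{1-\rho}2-\tfrac nm\big)^2\Big].$$
Hence $P\{\mathcal G^1_\epsilon\}\to0$ at every load above the stated bound. ■

### C. On-Line Rules

From now on $0<\epsilon<1/2$, and $\bar c=\bar c(\epsilon)>2$ is the root of $H(1/\bar c)=1-2\epsilon$.

*Theorem 3.7:*

(a) At every load $c>\bar c$, $P\{\mathcal H_\epsilon\}\to0$ for every ensemble and every on-line rule.

(b) Every ensemble attains on-line each load below $2/(1-2\epsilon)$. The moment curve in its natural order attains no load above this value.

*Proof:* (a) Condition on the points and on the coins of the rule. Call a step *exceptional* if, given the earlier decisions, at least one value of the current decision would be conceded. Call it *normal* otherwise. The type of a step is known before its decision is revealed.

Choose $\lambda>0$ with $H(1/c)<1-2\epsilon-\lambda$, and put $k=\lceil(2\epsilon+\lambda)m\rceil$. An exceptional step produces a concession with conditional probability at least $1/2$. The probability of success with at least $k$ exceptional steps is therefore at most $P\{B(k,\frac12)\le\epsilon m\}$, which tends to zero.

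If the rule succeeds with fewer exceptional steps, some realizable dichotomy agrees with the decisions at the first $m-k$ normal steps. A fixed dichotomy does so with probability at most $2^{-(m-k)}$. By Lemmas 3.1 and A.1, there are at most $2^{mH(n/m)}$ realizable dichotomies. The product of these two bounds tends to zero.

(b) Accept the first $\min\{m,\lfloor(2-\lambda)n\rfloor\}$ decisions. By Lemma 3.1, with high probability some weights make them all. Fix those weights and concede the later decisions that they fail to make. The conceded fraction tends to $\max\{0,\frac12(1-(2-\lambda)/c)\}$. If $c<2/(1-2\epsilon)$, this is below $\epsilon$ for small $\lambda$.

On the moment curve, compare each decision with the last accepted one, or with $+1$ if there is none. For every rule, the number of disagreements is $B(m,\frac12)$. A successful rule accepts at most $n$ of them and concedes at most $\epsilon m$. Above the stated load, $P\{B(m,\frac12)\le n+\epsilon m\}\to0$. ■

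The gain in (b) is linear in $\epsilon$. To obtain a square root, we first fill the neuron nearly to its error-free capacity. The stored decisions determine a barrier below which the walk can still finish. Further points are then inserted among the stored ones, and a concession is needed only when the walk would cross the barrier.

*Theorem 3.8:* Let $0<\rho\le1$, and suppose that
$$\epsilon>\frac{\rho^2}{(1+\rho)(1+7\rho/3)}. \tag{6}$$
Then the staircase points, presented in a suitable order, attain on-line every load $c<2(1+\rho)$.

*Proof:* Let $\chi_1,\chi_2,\dots$ be independent bits with mean $\rho$. Put $t_0=1$ and $t_i=t_{i-1}+1+\chi_i$, and let $N$ be the largest index with $t_N\le m$. Then $N/m\to1/(1+\rho)$ almost surely.

Call $t_0,\dots,t_N$ *early* and the other points *late*. Present the early points first, and then the late ones in increasing order. The rule accepts all early decisions. If the point $m$ is late, it is conceded. Every other late point is $t_i-1$ for some $i\le N$ with $\chi_i=1$.

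*The barrier.* For $1\le i\le N$, let $x_{ri}$ be the indicator that $b_{r,t_{i-1}}\ne b_{r,t_i}$. A walk in row $r$ after processing $t_{i-1}$ has sign $b_{r,t_{i-1}}$. If its state does not change in between, processing $t_i$ takes it to row $r+x_{ri}$. Once the early decisions are known, compute backwards
$$Y_N=n,\qquad y_i=x_{Y_i,i},\qquad Y_{i-1}=Y_i-y_i.$$
Then
$$r\le Y_{i-1}\quad\Longrightarrow\quad r+x_{ri}\le Y_i. \tag{7}$$
This is clear when $r<Y_i$. When $r=Y_i\le Y_{i-1}$, we have $x_{ri}=y_i=0$.

*The rule.* Start the walk at $(Y_0,b_{Y_0,t_0})$. It processes the accepted points in increasing order, and $X_i$ denotes its row after $t_i$. Suppose that it reaches the late point $\tau=t_i-1$ in state $(r,s)$, so that $r=X_{i-1}$. Let $\nu_i$ indicate that $s\,b_{r\tau}=-1$, and let $z_i$ indicate that $b_{r+1,\tau}\ne b_{r+1,t_i}$.

If $\nu_i=0$, accept the decision; the state does not change. If $\nu_i=1$, acceptance would give $X_i=r+1+z_i$. Accept if this is at most $Y_i$, and concede otherwise.

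This rule uses no future decisions. By (7), it keeps $X_i\le Y_i\le n$ for all $i$.

*The distance to the barrier.* Condition on the $\chi_i$. The signs $b_{r,t_0}$, the bits $x_{ri}$, and the signs $b_{r\tau}$ at late points are all independent and fair. For each $i$, the barrier inspects one bit $x_{ri}$, in a row determined by bits with larger $i$. Thus the $y_i$ are independent and fair, and given the barrier, the uninspected variables remain so. Since $c<2(1+\rho)$, with high probability $Y_0=n-\sum_iy_i\ge1$. Lemma 3.2 then supplies weights for all accepted decisions.

With $r=X_{i-1}$, put $x_i=x_{ri}$ if $r\ne Y_i$, and let $x_i$ be a fresh fair bit otherwise. If $\chi_i=0$, let $\nu_i$ and $z_i$ be fresh fair bits too.

Condition on the barrier and on all $b_{r't}$ with $t\le t_{i-1}$. This fixes the state of the walk. It leaves independent and fair the uninspected bits $x_{r'i}$ and the signs at the late point of step $i$. Hence $x_i,\nu_i,z_i$ are conditionally independent fair bits: when not fresh, they are toggled by $x_{ri}$, $b_{r\tau}$, and $b_{r+1,\tau}$, respectively.

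It follows that all the variables $\chi_i,y_i,x_i,\nu_i,z_i$ are independent; we extend them beyond $N$ by fresh bits. Put $g_i=Y_i-X_i$ and $v_i=g_{i-1}+y_i$. Then $g_0=0$ and
$$g_i=\begin{cases}v_i-1-z_i&\text{if }\chi_i\nu_i=1\text{ and }v_i\ge1+z_i,\\ \max\{v_i-x_i,\,0\}&\text{otherwise.}\end{cases}$$
A concession occurs exactly when $\chi_i\nu_i=1$ and $v_i\le z_i$. Thus $g_i$ is an irreducible Markov chain on the nonnegative integers, with bounded increments. Enumerating the fair bits gives the following table.

| $g_{i-1}$ | Mean of $g_i-g_{i-1}$ | Probability of concession |
|---|---|---|
| $0$ | $1/4-\rho/16$ | $3\rho/8$ |
| $1$ | $-5\rho/16$ | $\rho/8$ |
| $\ge2$ | $-\rho/2$ | $0$ |

*The rate of concessions.* By Lemma A.3, the chain has a stationary distribution $\pi$, under which its mean increment is zero. This reads
$$\pi_0=2\rho\,\big(1-\tfrac78\pi_0-\tfrac38\pi_1\big). \tag{8}$$
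The chain leaves 0 with probability at most $1/4$. It moves from 1 to 0 whenever $y_i=0$ and $x_i=1$, which has probability $1/4$. Balancing the flows into and out of 0 gives $\pi_1\le\pi_0$.

Put $p=\frac34\pi_0+\frac14\pi_1$. By (8),
$$p\le\pi_0\le2\rho\,(1-\tfrac76p),\qquad\text{so that}\qquad p\le\frac{2\rho}{1+7\rho/3}.$$
By Lemma A.3, the number of concessions divided by $m$ tends in probability to $\rho p/[2(1+\rho)]$. By (6), this is less than $\epsilon$. ■

For large tolerances we use bisection. Write a load $c\ge2$ as $c=2^i(1+\theta)$, with $i\ge1$ an integer and $0\le\theta<1$. Put
$$f(c)=i+1+\theta\ \ge\ \log_2c+0.9. \tag{9}$$

*Lemma 3.9:* If $f(c)/c>1-2\epsilon$, then the moment curve, presented in a suitable order, attains on-line every load below $c$.

*Proof:* Cut $[1,m]$ into adjacent intervals of lengths $2^{i-1}$ and $2^i$, in proportions $1-\theta$ and $\theta$. There are $2m/c+O(1)$ intervals. Concede the boundedly many points left over. Present all the endpoints first and accept their decisions. In each interval, present next the midpoint, then the quarter points, and so on.

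If the two end decisions agree, accept an interior decision exactly when it agrees with them. If they differ, maintain a subinterval, initially the whole interval, whose ends carry these two decisions. When its midpoint is presented, accept the decision and keep the half whose ends differ. Any other presented point lies outside the current subinterval. Accept its decision exactly when it agrees with the nearer end of that subinterval.

The accepted decisions change sign once in each interval with differing ends, and nowhere else. With high probability there are $m/c+o(m)<n$ such intervals, so the neuron can make these decisions.

An interval of length $2^j$ with differing ends has $j$ interior decisions accepted unconditionally. Including endpoints, the fraction accepted unconditionally therefore tends to
$$\frac2c\Big(1+\frac{i-1+\theta}{2}\Big)=\frac{f(c)}c.$$
Each other interior decision is conceded with conditional probability $1/2$. The conceded fraction thus tends to $\frac12(1-f(c)/c)<\epsilon$. ■

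*Theorem 3.10:* For every $0<\epsilon<1/2$,
$$\tfrac12(\bar c-2)\ \le\ C_{\rm on}(\epsilon)-2\ \le\ \bar c-2. \tag{10}$$
As $\epsilon\to0$,
$$2\sqrt\epsilon\ \le\ C_{\rm on}(\epsilon)-2\ \le\ \big(4\sqrt{\ln2}+o(1)\big)\sqrt\epsilon. \tag{11}$$
As $\epsilon\to1/2$,
$$C_{\rm on}(\epsilon)\sim\bar c\sim\frac{1}{1-2\epsilon}\log_2\frac1{1-2\epsilon}. \tag{12}$$

*Remarks:* The root of (1) is written in [1] as $2\kappa_\epsilon/(1-2\epsilon)$, and $\kappa_\epsilon$ is reported there to stay below 505. Its defining equation in fact makes it unbounded, and (12) shows that no bounded factor can serve even for on-line rules. The validity of the bound (1) is unaffected.

*Proof:* Theorem 3.7 gives $C_{\rm on}\le\bar c$. For the lower bound in (10), put $c=1+\bar c/2$.

If $c\le4$, take $\rho=(c-2)/2\le1$, so that $\bar c=2+4\rho$. Pinsker's inequality, $1-H(x)\ge2(\frac12-x)^2/\ln2$, gives
$$\epsilon\ge\frac{\rho^2}{(1+2\rho)^2\ln2}.$$
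Now $\ln2<0.7$, and $0.7(1+2\rho)^2<(1+\rho)(1+7\rho/3)$ for $0\le\rho\le1$. Hence (6) holds, and Theorem 3.8 gives $C_{\rm on}\ge c$.

If $c>4$, then $\bar c\ge3c/2$. For $x>1$ we have $H(1/x)\le\log_2(ex)/x$, and the right side decreases in $x$. Using (9),
$$1-2\epsilon\le\frac{2}{3c}(\log_2c+2.03)<\frac{\log_2c+0.9}{c}\le\frac{f(c)}c.$$
Lemma 3.9 again gives $C_{\rm on}\ge c$. This proves (10).

For (11), take $\rho=\sqrt\epsilon$ in Theorem 3.8. The upper estimate follows from $1-H(\frac12-x)\sim2x^2/\ln2$ as $x\to0$.

Finally, $\bar c\to\infty$ as $\epsilon\to1/2$. For fixed $0<\lambda<1$, (9) eventually gives
$$\frac{f(\lambda\bar c)}{\lambda\bar c}>\frac{\log_2(e\bar c)}{\bar c}\ge1-2\epsilon.$$
Thus $C_{\rm on}\ge\lambda\bar c$ by Lemma 3.9. The second relation in (12) follows from $H(1/x)\sim(\log_2x)/x$. ■

## IV. Conclusion

Counting arguments of the kind used in [1] leave little room for improvement in the two settings considered here. For a wide layer, no upper bound valid for all inputs in general position can improve either of the first two terms of the union bound. For one neuron operating on-line, no such bound can remove more than half of the excess over 2.

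We have not determined the exhaustive capacity of a single neuron. As $\epsilon\to0$, our results give
$$2\sqrt\epsilon\ \le\ C_1(\epsilon)-2\ \le\ (2+o(1))\sqrt{\epsilon\ln(1/\epsilon)}.$$
By Theorem 3.7, an excess of larger order than $\sqrt\epsilon$ would require knowledge of future decisions. The exact constant in (11) is also open.

## Appendix
## Probability Estimates

We quote three standard results; see [13], [14], and [15], respectively.

*Lemma A.1:* Let $F$ be a function of independent random variables, and suppose that changing the $i$th variable changes $F$ by at most $c_i$. For $y\ge0$, each of $P\{F-EF\ge y\}$ and $P\{F-EF\le-y\}$ is at most $\exp(-2y^2/\sum_ic_i^2)$. Also, $\binom mk\le2^{mH(k/m)}$ for $0\le k\le m$, and $\sum_{j\le k}\binom mj\le2^{mH(k/m)}$ for $k\le m/2$.

*Lemma A.2 (Sudakov–Fernique):* Let $(\zeta_S)$ and $(\zeta'_S)$ be centered Gaussian processes on a finite set. If $E(\zeta_S-\zeta_T)^2\ge E(\zeta'_S-\zeta'_T)^2$ for all $S,T$, then $E\max_S\zeta_S\ge E\max_S\zeta'_S$. Moreover, $\beta_J\le\sqrt{2\ln J}$, and $\beta_J\sim\sqrt{2\ln J}$ as $J\to\infty$.

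*Lemma A.3 (Foster's criterion and the ergodic theorem):* Let $g_i=F(g_{i-1},\omega_i)$ be an irreducible Markov chain on the nonnegative integers, driven by independent, identically distributed $\omega_i$. Suppose that its increments are bounded and have conditional mean at most $-\delta<0$ outside a finite set. Then the chain is positive recurrent. For bounded $\psi$, the averages of $\psi(g_{i-1},\omega_i)$ converge almost surely to their stationary mean.

*Remarks:* Taking $\psi$ to be the increment shows that $g_i/i$ converges to the stationary mean increment. Since the chain returns to zero infinitely often, this mean is zero.
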